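# Sharp Attribute Thresholds for Shared Gaussian Primitives at Crossed Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Primitive Fusion represents two modalities on one set of normalized Gaussians, and a large enough set reproduces both native observations exactly. We determine how large the attributes must be for the number of primitives to stay proportional to the number of observed pixels. We consider two modalities that are coarse along perpendicular directions, with values in $[-1,1]$, exact pixel averages, peak-one kernels and a fixed normalization offset. When the geometry is fitted to the images, there is an explicit threshold $B_\star$. It equals $4/3$ for two grayscale modalities and $40/29$ for one grayscale and one RGB modality. Attributes bounded by any $B>B_\star$ allow exact reproduction with linearly many primitives at every resolution ratio. For $B<B_\star$ and grids $n\times1$ and $1\times n$, any $O(n)$ primitives with arbitrary covariances leave a worst-case mean absolute error of at least $1-B/B_\star-o(1)$, and this constant is sharp. When the geometry is fixed before the images are seen, the threshold is $2$. The main lower bound rests on a new entropy estimate for unions of oblique strips.

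## 1 Introduction

Cai, Jiang and Cao (2026) fuse images of unequal resolution by fitting both to shared Gaussian primitives. Their Theorem A.1 shows that a sufficiently large dictionary reproduces all native observations. It bounds neither the number of primitives nor the size of their attributes. Attribute size matters in their analysis, since their perturbation bound for the normalized field is proportional to the largest attribute.

The two quantities compete in the crossed setting of their experiments, where one modality is coarse vertically and the other horizontally. Placing primitives on the common refinement of the two grids keeps the attributes close to the data range, but costs as much as resampling. A cheaper representation uses vertical strips for one modality and horizontal strips for the other. The two families then share the normalized weight, so the attributes must double.

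Fitting the geometry improves on doubling, because a strip can be made heavy where its value is hard to guess. The difficulty is to show that nothing improves further. Oblique primitives are the obstacle: with no limit on their number, lines can cover any measurable planar set without increasing its area (Davies, 1952). We show that linearly many oblique primitives do not help. Our contributions are as follows:

1. We find the exact attribute threshold for linear-size fitted representations of crossed observations, for all channel numbers and arbitrary covariances. We also find the limiting error below the threshold.
2. We prove that unions of $O(h)$ oblique unit strips in an $h\times h$ square have metric entropy $o(h)$ in cut norm. Such unions cannot encode one arbitrary bit per column.
3. We show that fixed geometry has threshold $2$. For noninteger $B>1$, one geometry serving all grids of at most $N$ pixels with attributes bounded by $B$ needs $\Theta(N^{1+1/\lfloor B\rfloor})$ primitives.

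## 2 Related Work

**Gaussian representations.** The closest result is Theorem A.1 of Cai et al. (2026), and our lattices follow the scaling in its proof. Nguyen et al. (2017) prove density of Gaussian-gated mixtures with several outputs by multiplying dictionaries, without rates. Kim et al. (2026) give a lower bound for splatting a sharp boundary with bounded amplitudes. We know of no earlier bound relating attribute size to the number of shared primitives for native observations.

**Random access and weaving.** A primitive that serves two modalities resembles a random access code (Ambainis et al., 2002), and our fixed-geometry bound is an inequality of that kind. The fitted construction is an over-and-under pattern of strips. Constraints on such patterns for lines in space were studied by Pach et al. (1993).

**Line arrangements and sampling.** Stationary line processes can have nontrivial higher-order correlations (Kallenberg, 1977), so one cannot simply treat oblique strips as independent. Our entropy proof combines several known ideas:

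- compression by subsampling (Katz and Trevisan, 2000);
- short fingerprints that specify containing lists (Kleitman and Winston, 1982);
- the high–low decomposition for tubes (Guth et al., 2019);
- Chebyshev approximation for inclusion–exclusion and for estimation from thinned counts (Linial and Nisan, 1990; Wu and Yang, 2019; see also Moitra and Saks, 2013).

We prove the forms that we need. We quote only standard inequalities, the Stone–Weierstrass theorem and the weak regularity lemma of Frieze and Kannan (1999).

## 3 Shared Primitives with Bounded Attributes

### 3.1 Representation and native observations

Fix $\epsilon>0$ and channel numbers $c_1,c_2\ge1$, and put $c=c_1+c_2$. A representation with $K$ primitives is

$$
g_k(z)=e^{-\frac12(z-p_k)^\top\Sigma_k^{-1}(z-p_k)},\qquad
\phi_k=\frac{g_k}{\epsilon+\sum_jg_j},\qquad
F=(F_1,F_2)=\sum_{k=1}^K\phi_k\mathbf f_k ,
$$

where $p_k\in\mathbb R^2$, $\Sigma_k\succ0$ and $\mathbf f_k\in\mathbb R^{c_1}\times\mathbb R^{c_2}$. Primitives may repeat. The **gain** is $\max_k\|\mathbf f_k\|_\infty$.

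Let $\Omega=[0,n]^2$ and let $s$ divide $n$. Modality 1 has pixels of width $1$ and height $s$. Modality 2 has pixels of width $s$ and height $1$. Each has $N=n^2/s$ pixels, and their common refinement has $n^2$ cells.

An observation assigns a vector $Y_P\in[-1,1]^{c_m}$ to each pixel $P$ of modality $m$. It is *reproduced* if the area average of $F_m$ over every such $P$ equals $Y_P$. We write $\mathrm{MAE}_m$ for the absolute error of these averages, averaged over pixels and channels.

Let $K_{\rm fit}(B)$ be the least $K$ such that every pair of observations is reproduced by at most $K$ primitives with gain at most $B$. Define $K_{\rm axis}(B)$ in the same way with diagonal covariances. Define $K_{\rm fix}(B)$ by requiring the centers and covariances to be chosen before the observations.

### 3.2 Statement

Let $X\sim\mathrm{Bin}(c_1,\frac12)/c_1$ and $X'\sim\mathrm{Bin}(c_2,\frac12)/c_2$ be independent. Define

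$$
\Phi(t)=2\,\mathbb E\min\{tX,(1-t)X'\},\qquad
B_\star=\frac1{1-\max_{0\le t\le1}\Phi(t)} .
$$

**Theorem 1 (Fitted geometry).** The following hold, with constants independent of $n$ and $s$.

1. **Above the threshold.** If $B>B_\star$, then $K_{\rm fit}(B)\le K_{\rm axis}(B)=O(N)$.
2. **Below the threshold.** Fix $C,\eta>0$. For all large $n$ there are $\pm1$-valued observations such that every representation with at most $Cn$ primitives and gain at most $B$ satisfies
$$
\max_m\mathrm{MAE}_m\ge1-B\,(1/B_\star+\eta).
$$
In particular, if $s=n$ and $B<B_\star$, then $K_{\rm fit}(B)/N\to\infty$.
3. **Axis-aligned primitives.** If $1<B<B_\star$, then $K_{\rm axis}(B)=\Theta(n^2)$ as $n\to\infty$.

The error in part 2 is sharp for $s=n$. Scaling the attributes in part 1 gives $O(n)$ primitives with gain $B<B_\star$ and error arbitrarily close to $1-B/B_\star$.

The function $\Phi$ is concave and piecewise linear, which gives the following values.

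| Channels $(c_1,c_2)$ | Maximizing $t$ | Threshold $B_\star$ | Limiting error at $B=1$, $s=n$ |
|---|---|---|---|
| $(1,1)$ | $1/2$ | $4/3$ | $1/4$ |
| $(1,3)$ | $2/5$ | $40/29$ | $11/40$ |
| $(3,3)$ | $1/2$ | $32/21$ | $11/32$ |

For $c_1=c_2=j$, the threshold is $2/\bigl(1+4^{-j}\binom{2j}{j}\bigr)$. It tends to the threshold for fixed geometry.

**Theorem 2 (Fixed geometry).**

1. **Crossed grids.** If $B>2$, then $K_{\rm fix}(B)=O(N)$. If $B<2$, then $K_{\rm fix}(B)\ge(2/B-1)^2n^2$.
2. **Any resolution.** Let $B>1$ be a noninteger. Consider one geometry that reproduces, with gain at most $B$, every $[-1,1]$-valued image on every uniform $p\times q$ grid with $pq\le N$. Its least possible size is $\Theta(N^{1+1/\lfloor B\rfloor})$.

Appendix A proves Theorem 2 and the upper bounds in Theorem 1. Appendix B proves the entropy estimate, and Appendix C proves the lower bounds in Theorem 1.

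### 3.3 The priority rule

The threshold comes from a finite problem at the crossing of two strips. Fix a maximizer $t\in(0,1)$ of $\Phi$. For $a\in\{\pm1\}^{c_1}$, $b\in\{\pm1\}^{c_2}$ and $f=(f_1,f_2)\in[-1,1]^c$, define

$$
\pi(a,b,f)=\frac{t}{c_1}\langle a,f_1\rangle+\frac{1-t}{c_2}\langle b,f_2\rangle .
$$

**Lemma 3.**

1. Assign a weight $v_a>0$ and a vector $\alpha_a\in[-1,1]^c$ to each $a$. Assign $u_b\ge0$ and $\beta_b\in[-1,1]^c$ to each $b$. For independent uniform $a,b$,
$$
\mathbb E\,\pi\Bigl(a,b,\frac{v_a\alpha_a+u_b\beta_b}{v_a+u_b}\Bigr)\le\frac1{B_\star}.
$$
2. There is a finitely supported random seed $\omega$ with the following properties. It specifies sign vectors $a^\circ,b^\circ$ and ranks $r_V(\omega,a)\ne r_H(\omega,b)$ in $\{1,\dots,c+2\}$. Output $(a,b^\circ)$ if $r_V>r_H$, and $(a^\circ,b)$ otherwise. For every $(a,b)$, the mean output is $(a,b)/B_\star$, and each side wins with probability at least $1/4$.

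*Proof.* For part 1, give each $a$ an independent exponential clock of rate $v_a$, and each $b$ one of rate $u_b$. The weighted average is the expected vector attached to the earlier of the two clocks. It therefore suffices to treat a fixed ordering of all the $a$'s and $b$'s, in which the earlier element wins.

Number the $a$'s from last to first, and likewise the $b$'s. Let $X_1\le X_2\le\cdots$ and $X'_1\le X'_2\le\cdots$ list the normalized Hamming weights in the two cubes. A given $a$ wins against the $b$'s numbered $1,\dots,j$, for some $j\ge0$. The modality-2 part of its total loss $1-\pi$ is affine in $\alpha_a$, so it is minimized at a corner of the cube. Hence this loss is at least $2(1-t)(X'_1+\dots+X'_j)$. The symmetric bound holds for each $b$.

Thus the pair numbered $(i,j)$ can be charged either $2tX_i$ or $2(1-t)X'_j$. The mean loss is at least $\Phi(t)$.

For part 2, choose $a^\circ,b^\circ$ uniformly. Let $X,X'$ be their normalized Hamming distances from $a,b$. Give side $V$ priority $tX$ and side $H$ priority $(1-t)X'$, and let one biased coin decide which side wins ties. Sorting the possible priorities defines the ranks. By symmetry among coordinates, the mean output is $((1-e_1)a,(1-e_2)b)$, where

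$$
e_1=2\,\mathbb E[X;\,H\text{ wins}],\qquad e_2=2\,\mathbb E[X';\,V\text{ wins}].
$$

Always $te_1+(1-t)e_2=\Phi(t)$. If $V$ wins ties, then $e_1-e_2$ is the right derivative of $\Phi$ at $t$, which is nonpositive. If $H$ wins ties, it is the left derivative, which is nonnegative. Some bias therefore gives $e_1=e_2=\Phi(t)$.

Finally, $1-2\Pr(V\text{ wins})\le e_1=\Phi(t)\le1/2$, and symmetrically for $H$. ∎

For two grayscale modalities, the rule errs only when both guesses $a^\circ,b^\circ$ are wrong, and then in only one modality. Each signal shrinks by the factor $3/4$.

## 4 Conclusion

For crossed observations, attribute size determines whether shared Gaussian geometry can have linear size. Fitting the geometry lowers the threshold from $2$ to $B_\star$, and oblique primitives do not lower it further.

The results concern exact area averages, the continuous observation model of Cai et al. We do not treat their point-sampled quadrature or offsets $\epsilon$ that vanish with $n$. The bounds are worst-case and asymptotic, and we do not decide the thresholds themselves. Below $B_\star$, we prove a quadratic lower bound for axis-aligned primitives but only a superlinear one for arbitrary orientations. Whether the quadratic bound holds in general remains open.

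## Appendix A. Constructive Shared Representation

### A.1 Gaussian lattices

Let $\mathcal G_L(w,w')$ consist of the Gaussians with covariance $L^{-1}\operatorname{diag}(w^2,w'^2)$ and centers in $L^{-1}(w\mathbb Z\times w'\mathbb Z)$. By Riemann sums, their sum at any point $z$ is $(2\pi+o(1))L$ as $L\to\infty$. Only $o(L)$ of this sum comes from centers outside the *window*

$$
z+L^{-1/4}\bigl([-w,w]\times[-w',w']\bigr).
$$

Both estimates are uniform in $z,w,w'$. We keep only the centers in the domain, taking pixels to be half-open.

We also use diagonal dominance. If a matrix has diagonal entries at least $p$ and absolute off-diagonal row sums at most $\delta<p$, then its inverse has $\ell^\infty$ operator norm at most $1/(p-\delta)$.

### A.2 Fixed geometry

**Upper bounds.** Take the union of $m$ lattices. Suppose that a grid has pixels at least as wide and as tall as the parameters $(w,w')$ of one of them. Give the primitives of that lattice centered in pixel $P$ the attribute $\xi_P$, and give the other lattices attribute zero.

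For all but an $O(L^{-1/4})$ fraction of the points of $P$, the window lies in $P$. The map from $\xi$ to the pixel averages therefore has diagonal at least $1/m-o(1)$ and off-diagonal row sums $o(1)$. Every image on the grid is reproduced with gain $m+o(1)$. We apply this in three ways.

- The lattices $\mathcal G_L(1,s)$ and $\mathcal G_L(s,1)$ give the upper bound in Theorem 2(1).
- The lattice $\mathcal G_L(1,1)$ reproduces every image on the common refinement. This gives the upper bound in Theorem 1(3).
- For Theorem 2(2), work on the unit square and put $m=\lfloor B\rfloor$. Use the lattices with $1/w=\lceil N^{i/m}\rceil$ and $1/w'=\lceil N^{1-(i-1)/m}\rceil$ for $1\le i\le m$. The $i$th serves every grid with $N^{(i-1)/m}\le p\le N^{i/m}$ and $pq\le N$.

**Lower bounds.** Normalize the area of the domain to one. Suppose that a geometry has gain at most $B$ on each of $j$ grids, and that pixels of different grids intersect in area at most $\sigma$. We claim that

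$$
\frac jB\le1+\binom j2\sqrt{K\sigma}.\tag{A.1}
$$

Reproducing signs $(Y_P)$ on grid $i$ requires $1\le B\sum_k|\sum_PY_P\int_P\phi_k|$. Averaging over independent signs gives

$$
\frac1B\le\sum_k\Bigl(\sum_P\bigl(\textstyle\int_P\phi_k\bigr)^2\Bigr)^{1/2}=\sum_k\int\phi_ku_{k,i}.
$$

Here $u_{k,i}$ is a step function on grid $i$ whose values form a nonnegative unit vector. For numbers in $[0,1]$ we have $\sum_iu_i\le1+\sum_{i<i'}u_iu_{i'}$, as one checks at the corners of the cube. By Cauchy–Schwarz,

$$
\int\phi_ku_{k,i}u_{k,i'}\le\Bigl(\sigma\int\phi_k\Bigr)^{1/2}.
$$

Summing and using $\sum_k\phi_k\le1$ proves (A.1).

For crossed grids, take $j=2$ and $\sigma=n^{-2}$. For Theorem 2(2), take the $m+1>B$ grids $\lfloor N^{i/m}\rfloor\times\lfloor N^{1-i/m}\rfloor$ with $0\le i\le m$, and $\sigma=4N^{-1-1/m}$. This completes the proof of Theorem 2. ∎

### A.3 Fitted geometry above the threshold

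Fix a small $\delta>0$ and divide $\Omega$ into $s\times s$ blocks. The *vertical margin* is $\{\operatorname{dist}(x,s\mathbb Z)\le\delta s\}$, and the *horizontal margin* is its transpose.

**Sign patterns.** In each pixel $P$ of modality 1, split the part outside the vertical margin into at most $2^{c_1}$ vertical substrips. Label them by sign vectors $a$ whose area-weighted mean is $Y_P$. Define $b$ on horizontal substrips in the same way. Extend $a$ and $b$ by constants on the respective margins. Within a block, $a$ depends only on $x$ and $b$ only on $y$.

**Seeds.** Represent the seed of Lemma 3 by a partition of $\mathbb R/\mathbb Z$ into intervals. In each block, let $\omega(x,y)$ be the seed at $q(x+y)/s$, for an integer $q$ chosen as follows. For an indicator function $\chi$ on $[0,1]$ and an interval $I$,

$$
\sup_\theta\Bigl|\int\chi(u)\mathbf 1_I(qu+\theta)\,du-|I|\int\chi\Bigr|\le\sum_{j\ne0}\frac{|\widehat\chi(jq)|}{|j|}.
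$$

The right side has mean $O(q_0^{-1/2}\log q_0)$ over $1\le q\le q_0$. To see this, use Bessel's inequality in $q$ for $|j|\le q_0$, and Cauchy–Schwarz in $j$ for the rest.

Apply this to the boundedly many level sets of $a$ and $b$. Some $q\le q_0(\delta)$ makes the law of $(\omega,b)$ along every vertical line in the block $\delta$-close in total variation to the product of the seed law and the law of $b$. The same $q$ can be chosen to do this for $(\omega,a)$ along horizontal lines.

**Primitives.** Let $\Lambda=\lceil1/\delta\rceil$, and introduce a correction $\xi_P\in\mathbb R^{c_1}$ for each pixel of modality 1. Take a Gaussian of $\mathcal G_L(1,s)$ centered in $P$, and evaluate $\omega$ and $a$ at its center.

- Outside the vertical margin, use $\Lambda^{r_V(\omega,a)}$ copies with attribute $(B_\star a+\xi_P,\,B_\star b^\circ)$.
- Inside the vertical margin, use $\Lambda^{c+3}$ copies with attribute $(Y_P+\xi_P,\,0)$.

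Treat $\mathcal G_L(s,1)$ symmetrically, with its own corrections. There are at most $2L^2\Lambda^{c+3}N$ primitives.

**Exact reproduction.** Fix a pixel $P$ of modality 1. Discard its points within $2\delta s$ of a horizontal block boundary. Also discard points whose window for either lattice crosses a diagonal seed boundary. Finally, discard points whose window for the first lattice crosses a vertical edge of a pixel, substrip or margin, and those whose window for the second crosses a horizontal one. For large $L=L(\delta)$, the discarded fraction of $P$ is $O(\delta)$.

At a remaining point in the vertical margin, the margin primitives carry weight $1-O(\delta)$. At any other remaining point, both windows stay inside the block, and the higher-ranked side carries weight $1-O(\delta)$.

Now average along vertical lines, apply Lemma 3(2), and then average horizontally. The pixel averages of $F_1$ take the form

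$$
Y+e+\mathsf A\xi,\qquad\|e\|_\infty=O(\delta),
$$

where $\mathsf A$ has diagonal at least $1/4-O(\delta)$ and off-diagonal row sums $O(\delta)$. The choice $\xi=-\mathsf A^{-1}e$ gives exact reproduction, and $\|\xi\|_\infty=O(\delta)$. Modality 2 is corrected separately in the same way. The gain is $B_\star+O(\delta)$, which proves Theorem 1(1). ∎

## Appendix B. Entropy of Oblique Strips

### B.1 Statement

Let $h$ be an integer and $Z=[0,h]^2$. Write $\langle f\rangle$ for the mean of $f$ on $Z$, and define the cut norm

$$
\|f\|_{\rm cut}=\sup_{|u|,|v|\le1}\bigl|\langle u(x)f(x,y)v(y)\rangle\bigr| .
$$

For integers $p,q$, put

$$
T(p,q)=\{(x,y)\in Z:\ p\le y-qx/h<p+1\}.
$$

Fix $\kappa\in(0,1)$. A nonempty strip is *oblique* if $\kappa h\le|q|\le h/\kappa$. There are $O(h^2)$ oblique strips. Each has area at most $h$ and meets every horizontal or vertical line in length at most $1/\kappa$. Let $\nu_{\mathcal L}(z)$ count the strips of a family $\mathcal L$ that contain $z$.

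**Theorem 4 (Strip entropy).** Fix $\kappa$, $\lambda\ge1$ and $\eta\in(0,1)$. Consider the functions $\mathbf 1[\nu_{\mathcal L}=0]$, where $\mathcal L$ ranges over sets of at most $\lambda h$ oblique strips. They can be covered by $e^{o(h)}$ cut-norm balls of radius $4\eta$.

Naming one strip costs $O(\log h)$ bits. We separate the strips into two families. The first lies in a short, cheaply described list. The second has Poisson-size moments, so a very sparse sample of it suffices.

### B.2 A short list of correlated strips

For an integer $r\ge1$ and $T=T(p,q)$, put $\overline T=r^{-1}\sum_{i=0}^{r-1}\mathbf 1_{T(p+i,q)}$.

**Lemma 5.** For bounded $f$ on $Z$, at most $11rh\|f\|_\infty^2$ pairs $(p,q)$ satisfy $\int(\mathbf 1_T-\overline T)f\ge h$.

*Proof.* Extend $f$ by zero, and let $\widehat f(x,\xi)$ be its Fourier transform in $y$. Cauchy–Schwarz on the intervals $[p,p+1]$ and Plancherel's theorem give

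$$
\sum_p\Bigl|\int(\mathbf 1_T-\overline T)f\Bigr|^2\le\int\min(2,\pi r|\xi|)^2\,\Bigl|\int_0^h\widehat f(x,\xi)e^{2\pi i\xi qx/h}dx\Bigr|^2d\xi .
$$

Split $[0,h]$ into $\lceil|\xi|\rceil$ intervals of length at most $h/|\xi|$, and apply Bessel's inequality on each. The sum over $q$ of the last squared integral is at most $h(1+1/|\xi|)\int|\widehat f(x,\xi)|^2dx$.

The sum over all $(p,q)$ is therefore at most $(4+2\pi r)h\|f\|_2^2\le11rh^3\|f\|_\infty^2$. Each pair being counted contributes at least $h^2$. ∎

### B.3 Proof of strip entropy

Put $A=4\lambda/\eta$, and fix $J\ge1$ with $(2A)^J/J!\le\eta$. Set

$$
\ell=\log h,\qquad r=\lceil\ell^4\rceil,\qquad d=e^{\sqrt\ell},\qquad\rho=d^{-1/(8J)},\qquad\tau=\ell^{-2/3}.
$$

Every fixed power of $r$ is $d^{o(1)}$, and $d=h^{o(1)}$. All asymptotics are uniform in $\mathcal L$. Write $\overline\nu_{\mathcal L}=\sum_{T\in\mathcal L}\overline T$, and let $(m)_j$ denote the falling factorial.

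**Step 1: a mask.** Sample $\mathcal L_0\subset\mathcal L$ independently at rate $\ell^{-2}$. With positive probability, $|\mathcal L_0|\le2\lambda h/\ell^2$ and, at every point,

$$
\nu_{\mathcal L_0}=0\ \Rightarrow\ \nu_{\mathcal L}\le r,\qquad
\overline\nu_{\mathcal L}\le\max(1,\,2\ell^2\overline\nu_{\mathcal L_0}).
$$

Indeed, the size bound holds with probability at least $1/2$. The quantity $r\overline\nu_{\mathcal L}$ counts thickened strips, so Chernoff's bound makes each pointwise failure probability at most $e^{-\ell^2/8}$. The arrangement of all strips has only polynomially many cells.

Define

$$
W=\mathbf 1[\nu_{\mathcal L_0}=0,\ 2\ell^2\overline\nu_{\mathcal L_0}\le A].
$$

Where $W=1$, we have $\nu_{\mathcal L}\le r$ and $\overline\nu_{\mathcal L}\le A$. By Markov's inequality, multiplying $\mathbf 1[\nu_{\mathcal L}=0]$ by $W$ changes it on at most an $\eta$ fraction of $Z$. The mask is specified by $O(h/\ell)$ bits.

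**Step 2: nearly coincident strips.** Use the maximum distance between the parameters $(p,q)$. Call a strip of $\mathcal L$ *crowded* if at least $\sqrt d$ members of $\mathcal L$ lie within distance $d^2$ of it.

A maximal set of crowded strips with pairwise distances exceeding $2d^2$ has at most $\lambda h/\sqrt d$ members. Record these members, using $o(h)$ bits. Start a list $\mathcal U$ with all strips within distance $2d^2$ of them. This list contains every crowded strip and has size $O(hd^4)$.

Join two uncrowded strips when their distance is at most $d$, and call the connected components *bundles*. Each bundle has fewer than $\sqrt d$ members, since otherwise its members would be crowded. Strips in different bundles are at distance greater than $d$.

**Step 3: removing large moments.** Let $\mathcal R$ initially consist of the uncrowded strips. Let $m_{\mathcal R}(z)$ count the bundles that have a strip of $\mathcal R$ through $z$, and put $\mu_j=\langle W(m_{\mathcal R})_j\rangle$. Suppose that

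$$
\mu_{j+1}>A(\mu_j+1)\quad\text{for some }0\le j<J.\tag{B.1}
$$

For $T\in\mathcal R$, let $m^T$ be the same count with the bundle of $T$ omitted. Define

$$
I_T=\int(\mathbf 1_T-\overline T)\,W(m^T)_j .
$$

Pointwise, $\sum_T\mathbf 1_T(m^T)_j\ge(m_{\mathcal R})_{j+1}$ and $W\sum_T\overline T\,(m^T)_j\le AW(m_{\mathcal R})_j$. Hence

$$
\sum_{T\in\mathcal R}I_T\ge h^2(\mu_{j+1}-A\mu_j)>4\lambda h^2 .
$$

Since $I_T\le hr^J$, at least $\lambda h/r^J$ strips have $I_T\ge3h$. Call these strips *marked*.

Select bundles independently at rate $\rho$, and let $\mathcal S$ consist of their strips in $\mathcal R$. Put

$$
f=\rho^{-j}W(m_{\mathcal S})_j,\qquad\text{so that}\qquad\|f\|_\infty\le r^Jd^{1/8}.
$$

Fix a marked strip $T=T(p,q)$ and condition on its bundle not being selected. Then $\int(\mathbf 1_T-\overline T)f$ has mean $I_T$.

To bound the variance, suppose that a strip $T(p',q')$ from another bundle meets $T(p+i,q)$, where $0\le i<r$. Then $|p-p'|\le|q-q'|+r$, so $|q-q'|\ge d/2$. The intersection has area at most $2h/d$.

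A point with $W=1$ is covered by at most $r$ bundles, each with fewer than $\sqrt d$ strips. The value of $f$ there is thus independent of each of its values on $T(p+i,q)$ outside a set of area $2rh/\sqrt d$. Consequently,

$$
\operatorname{Var}\int_{T(p+i,q)}f\le\|f\|_\infty^2\cdot h\cdot\frac{2rh}{\sqrt d}\le2r^{2J+1}d^{-1/4}h^2=o(h^2).
$$

By the triangle inequality for standard deviations and Chebyshev's inequality, each marked strip satisfies $\int(\mathbf 1_T-\overline T)f\ge h$ with probability $1-o(1)$. Some outcome has $|\mathcal S|\le2\rho\lambda h$ and satisfies this inequality for at least half the marked strips.

Record $j$, $\mathcal S$ and its partition into bundles. Together with $W$, these determine $f$. Add to $\mathcal U$ all strips satisfying the inequality, and remove them from $\mathcal R$. By Lemma 5, at most $hd$ strips are added.

Repeat while (B.1) holds. There are at most $2r^J$ rounds, which use $O(r^J\rho h\ell)=o(h)$ bits in total. We obtain a partition $\mathcal L=\mathcal E\sqcup\mathcal R$ with

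$$
\mathcal E\subset\mathcal U,\qquad|\mathcal U|\le hd^5,\qquad\mu_J\le(2A)^J.
$$

The last bound follows by induction from $\mu_0\le1$ and the failure of (B.1). The Bonferroni inequalities now give

$$
\Bigl\langle W\,\Bigl|\mathbf 1[m_{\mathcal R}=0]-\sum_{j<J}(-1)^j\binom{m_{\mathcal R}}j\Bigr|\Bigr\rangle\le\frac{\mu_J}{J!}\le\eta.\tag{B.2}
$$

**Step 4: a polynomial for the listed strips.** Let $D=\lceil4\log^2(2/\eta)/\tau\rceil$ and $M=4D/\tau$. With $\mathsf T_D$ the Chebyshev polynomial, define

$$
Q(u)=\frac{\mathsf T_D(1+2(1-u)/M)}{\mathsf T_D(1+2/M)}.
$$

The denominator is at least $\frac12e^{D/\sqrt M}\ge1/\eta$. Thus $Q(0)=1$ and $|Q|\le\eta$ on $[1,M+1]$. For $u>M+1$,

$$
|Q(u)|\le\eta(4u/M)^D\le\eta e^{\tau u}.
$$

It follows that

$$
|(1-\tau)^uQ(u)|\le\eta\quad\text{for all integers }u\ge1.\tag{B.3}
$$

Write $Q(u)=\sum_{i\le D}e_i\binom ui$. The $e_i$ are finite differences of $Q$ at zero, so $|e_i|\le2^i$.

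**Step 5: the approximating function.** Take independent samples $\mathcal S_1,\mathcal S_2\subset\mathcal E$ at rate $\tau$. Independently, form $\mathcal S_3\subset\mathcal R$ by selecting bundles at rate $\rho$. Define

$$
\Psi=W\,\mathbf 1[\nu_{\mathcal S_1}=0]\,\Bigl(\sum_{i\le D}e_i\tau^{-i}\binom{\nu_{\mathcal S_2}}i\Bigr)\Bigl(\sum_{j<J}(-\rho)^{-j}\binom{m_{\mathcal S_3}}j\Bigr).
$$

Its expectation is

$$
W(1-\tau)^{\nu_{\mathcal E}}Q(\nu_{\mathcal E})\sum_{j<J}(-1)^j\binom{m_{\mathcal R}}j .
$$

By Step 1, (B.2) and (B.3), this is within $3\eta$ of $\mathbf 1[\nu_{\mathcal L}=0]$ in mean absolute value. Also,

$$
\|\Psi\|_\infty\le(D+1)(2r/\tau)^D\,J(r/\rho)^J=h^{o(1)}.
$$

Let $\Delta=\Psi-\mathbb E\Psi$. Two applications of Cauchy–Schwarz give

$$
\|\Delta\|_{\rm cut}^4\le h^{-4}\int\Delta(x,y)\Delta(x',y)\Delta(x,y')\Delta(x',y')\,dx\,dx'\,dy\,dy'.
$$

If $W(x,y)=0$, the integrand vanishes. Otherwise, $\Delta(x,y)$ depends on sampling decisions involving at most $r\sqrt d$ strips. The expected integrand vanishes unless one of those strips contains another corner of the rectangle. By obliqueness, this happens for an $O(r\sqrt d/h)$ fraction of the pairs $(x',y')$. Therefore $\mathbb E\|\Delta\|_{\rm cut}^4\le h^{-1+o(1)}$.

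By Markov's inequality, some outcome satisfies

$$
\|\Delta\|_{\rm cut}\le\eta,\qquad|\mathcal S_1|,|\mathcal S_2|\le5\tau\lambda h,\qquad|\mathcal S_3|\le5\rho\lambda h .
$$

Naming $\mathcal S_1$ and $\mathcal S_2$ as subsets of $\mathcal U$ costs $O(\tau h\log(d^5/\tau))=O(h\ell^{-1/6})$ bits. Naming $\mathcal S_3$ with its bundle partition costs $O(\rho h\ell)$ bits. Thus $\Psi$ is specified by $o(h)$ bits and is within $4\eta$ of $\mathbf 1[\nu_{\mathcal L}=0]$ in cut norm. ∎

### B.4 Counts with labels

Let $S$ be a fixed finite set of labels. For a multiset of at most $\lambda h$ labeled oblique strips, let $\boldsymbol\nu(z)\in\mathbb N^S$ be the vector of covering counts.

**Corollary 6.** For fixed $\mathbf j\in\mathbb N^S$, the functions $\mathbf 1[\boldsymbol\nu=\mathbf j]$ have cut-norm covering number $e^{o(h)}$ at every fixed radius.

*Proof.* By Stone–Weierstrass on $\mathbb N^S$, the indicator of $\mathbf j$ is a uniform limit of linear combinations of functions $\prod_\sigma\theta_\sigma^{\nu_\sigma}$ with $0<\theta_\sigma<1$.

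Keep each strip of label $\sigma$ independently with probability $1-\theta_\sigma$. The product above is the probability that $z$ is left uncovered. Some average of $G$ outcomes approximates it within $G^{-1/2}$ in normalized $L^2$.

So, to any fixed accuracy, $\mathbf 1[\boldsymbol\nu=\mathbf j]$ is a fixed linear combination of boundedly many functions from Theorem 4. ∎

## Appendix C. Proof of Threshold Optimality

### C.1 One block

**Proposition 7.** Fix a finite set $S\subset[-1,1]^c$, numbers $\kappa,\lambda,\gamma,\delta>0$ and an integer $L\ge1$. Let $h=Lh_0$. Let $a(x)$ and $b(y)$ take independent uniform sign-vector values on successive intervals of length $L$. With probability tending to one as $h_0\to\infty$, every field

$$
F=\frac{v(x)\alpha(x)+u(y)\beta(y)+\gamma\sum_{\sigma\in S}\nu_\sigma\,\sigma}{v(x)+u(y)+\gamma\sum_{\sigma\in S}\nu_\sigma}\tag{C.1}
$$

satisfies $\langle\pi(a,b,F)\rangle\le1/B_\star+\delta$. Here $v>0$ and $u\ge0$ are arbitrary measurable functions, $\alpha,\beta$ are measurable with values in $[-1,1]^c$, and $\boldsymbol\nu$ counts at most $\lambda h$ labeled oblique strips.

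*Proof.* It suffices to obtain an error $O(\delta)$. The total count has mean at most $\lambda$, so we may restrict to count vectors $\mathbf j$ with sum at most $\lambda/\delta$.

Put $A_{\mathbf j}=\mathbf 1[\boldsymbol\nu=\mathbf j]$. Let $\pi_{\mathbf j}(x,y)$ be the value of $\pi$ when $\boldsymbol\nu$ in (C.1) is replaced by the constant $\mathbf j$. We must bound $\sum_{\mathbf j}\langle A_{\mathbf j}\pi_{\mathbf j}\rangle$. For fixed $\mathbf j$, absorb the constant terms into $v$ and $\alpha$.

**Continuity in cut norm.** We first show that

$$
|\langle\Delta\,\pi_{\mathbf j}\rangle|=O\bigl(\|\Delta\|_{\rm cut}^{1/2}\bigr)\quad\text{whenever }|\Delta|\le1,\tag{C.2}
$$

with an absolute constant. The function $\pi_{\mathbf j}$ is a combination, with bounded total coefficient, of functions $f(x)g(y)$ and $f(x)g(y)\,v/(v+u)$, where $|f|,|g|\le1$. Moreover,

$$
\frac v{v+u}=\Pr(vE_2>uE_1)
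$$

for independent unit exponentials $E_1,E_2$. So it suffices to treat threshold functions $\mathbf 1[\xi(x)>\zeta(y)]$.

Split the $x$-axis into $G$ sets of equal measure, ordered by $\xi$. For each $y$, the threshold function is constant on all but at most one of these sets. It therefore agrees with a sum of $G$ product indicators outside a $1/G$ fraction of $Z$. This gives the bound $G\|\Delta\|_{\rm cut}+1/G$, and optimizing $G$ proves (C.2).

**Partitions chosen before the data.** Choose $\delta'$ so that $\sqrt{\delta'}$ times the number of vectors $\mathbf j$ is at most $\delta$. By Corollary 6, the tuples $(A_{\mathbf j})$ have a $\delta'$-net of size $e^{o(h)}$ consisting of such tuples.

The weak regularity lemma (Frieze and Kannan, 1999) states the following. For finitely many $[0,1]$-valued kernels, there are partitions of the two axes such that each kernel is within $\delta'$ in cut norm of its averages over the product cells. The number of parts depends only on $\delta'$ and the number of kernels. Choose such partitions for each tuple in the net.

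By Hoeffding's inequality, the normalized measure of a given sign value within a given part deviates from its mean by more than $\delta''$ with probability at most $2e^{-2\delta''^2h_0}$. There are only $e^{o(h_0)}$ parts in total.

Take $\delta''$ small. With probability tending to one, every chosen partition then has the following property. After removing a $\delta$ fraction of its axis, the sign values are exactly equidistributed on every part.

**The bound on a cell.** Take a product cell after this removal. Choose one $x$ uniformly from each level set of $a$, and independently one $y$ from each level set of $b$. Apply Lemma 3(1) to the weights and attributes at these points, and average over the choices. The mean of each $\pi_{\mathbf j}$ on the cell is at most $1/B_\star$.

By (C.2), replacing the $A_{\mathbf j}$ by the cell averages of a nearby net tuple costs $O(\delta)$. These averages are nonnegative and sum to at most one. Summing over cells proves the proposition. ∎

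### C.2 Arbitrary covariances

We prove Theorem 1(2), using data $a(x)$ and $b(y)$ that are constant on unit intervals. Divide all attributes by $B$. If both original errors are at most $e$, then the mean of $\pi(a,b,F)$ on $\Omega$ is at least $(1-e)/B$. It suffices to bound this mean by $1/B_\star+O(\delta)$, with an absolute implied constant, for any fixed $\delta>0$.

Replacing the kernels $g_k$ by nonnegative functions $g'_k$ changes the field by at most

$$
\|F(z)-F'(z)\|_\infty\le\frac{2\sum_k|g_k(z)-g'_k(z)|}{\epsilon+\sum_kg_k(z)}.\tag{C.3}
$$

Indeed, $(\epsilon+\sum g_k)(F-F')=\sum(g_k-g'_k)(\mathbf f_k-F')$. The *cost* of a replacement is the mean on $\Omega$ of its contribution to (C.3). We always use the original denominator, so costs add. Rounding the attributes to a fixed finite set $S$ causes a further error of at most $\delta$.

**Order of constants.** Let $M=\lceil2/\delta\rceil$ and $R_1=1$. Given $R=R_i$, the treatment of thin primitives below determines $\kappa,L,\gamma,\lambda$ from $R,C,\epsilon,\delta$ alone. Next choose $h_0$ so that Proposition 7 fails with probability at most $\delta/M$. Then choose $R_{i+1}>R_i$ sufficiently large in terms of $h_0$. Do this for $i=1,\dots,M$, before letting $n$ grow.

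At each of these $M$ scales, tile $\Omega$ by $h_0\times h_0$ blocks, ignoring an $o(1)$ remainder. For independent uniform data, the expected sum of the $M$ fractions of failing blocks is at most $\delta$. Fix data for which this sum is at most $\delta$. The data do not depend on the representation.

**A gap in widths.** For a primitive, let

$$
w_x=\bigl((\Sigma^{-1})_{11}\bigr)^{-1/2},\qquad w_y=\bigl((\Sigma^{-1})_{22}\bigr)^{-1/2}
$$

be the standard deviations of its horizontal and vertical sections. These two numbers lie in at most two of the intervals $(R_i,R_{i+1})$. For some $i$, the primitives with a width in that interval have total mean normalized weight at most $2/M$. Delete them at cost at most $2\delta$. Use the constants and blocks of this scale, and write $R=R_i$ and $R'=R_{i+1}$.

**Wide primitives.** Suppose that $w=w_y\ge R'$. In each block, replace $g(x,y)$ by $g(x,y_0)$, where $y_0$ is the bottom of the block.

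On a vertical line, consider first the points within $w^{3/2}$ of the center of the section. There the logarithm of $g$ changes by at most $2h_0/\sqrt w$, so the error is at most $\delta g$ for large $R'$. On the rest of the line, the error has integral $O(we^{-w/8})$, which is at most $\delta\epsilon/C$ for large $R'$.

Since $K\le Cn$, the total cost is at most $4\delta$. Treat the remaining primitives with $w_x\ge R'$ symmetrically. In each block, these two families and $\epsilon$ supply the terms $v,\alpha,u,\beta$ of (C.1).

**Thin primitives.** All other primitives have $w_x,w_y\le R$. In this part, implied constants may depend on $R,C,\epsilon,\delta$ but not on $h_0$.

Delete those with $\int_\Omega g\le\delta\epsilon n/C$, at cost at most $2\delta$. Since $\int_\Omega g\le\sqrt{2\pi}\,n\min(w_x,w_y)$, both widths of every survivor are bounded below. Write

$$
g(x,y)=\exp\Bigl[-\frac{(x-x_*)^2}{2\Sigma_{11}}\Bigr]\exp\Bigl[-\frac{(y-y_*-\vartheta(x-x_*))^2}{2w_y^2}\Bigr],
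\qquad\frac1{w_x^2}=\frac1{\Sigma_{11}}+\frac{\vartheta^2}{w_y^2}.
$$

Its total integral is $2\pi\sqrt{\Sigma_{11}}\,w_y$, so $\sqrt{\Sigma_{11}}$ is at least a positive constant times $n$. Hence the first factor varies by $o(1)$ on each block. Also, $2\kappa\le|\vartheta|\le1/(2\kappa)$ for some constant $\kappa>0$ and all large $n$.

Keep only a band of constant vertical width around the central line, wide enough that the discarded tails cost at most $\delta$ in total. Each band meets $O(n/h_0)$ blocks.

Magnify one such block by the factor $L$, so that it becomes $[0,h]^2$ with $h=Lh_0$. Let $q$ be an integer nearest to $\vartheta h$. The band is covered by $O(L)$ oblique strips $T(p,q)$, whose union has area $O(h_0)$ in the original units. On each of these strips, $g$ oscillates by $O(1/L)+o(1)$.

Round a value of $g$ on each strip down to a multiple of $\gamma\le1$. This replaces $g$ by $\gamma$ times a sum of $O(L/\gamma)$ strip indicators, labeled by the attribute of $g$. Summed over all primitives and blocks, the cost is $O(\gamma+1/L)+o(1)$. Choose $\gamma$ and $L$ so that this is at most $\delta$.

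The mean number of strips per block is

$$
Cn\cdot O(n/h_0)\cdot O(L/\gamma)\cdot(h_0/n)^2=O(h/\gamma).
$$

By Markov's inequality, there is a constant $\lambda$, independent of $h_0$, such that all but a $\delta$ fraction of the blocks contain at most $\lambda h$ strips.

The modified field now has the form (C.1), and Proposition 7 applies on all but a $2\delta$ fraction of the blocks. Adding the costs proves Theorem 1(2). ∎

### C.3 Axis-aligned primitives

Choose $h_0$, the data and a large $R'$ as above, at a single scale and with no oblique strips. Suppose that all covariances are diagonal and $K\le\zeta n^2$.

Primitives with $w_x,w_y\le R'$ have total integral at most $2\pi R'^2K$. For small $\zeta$, deleting them costs at most $\delta$.

For any other primitive, suppose by symmetry that $w=w_y\ge w_x$. Replace $g(x,y)$ by $g(x,y_0)$ in each block, as before. Apart from the error $\delta g$, this produces an error with integral $O(w_xwe^{-w/8})=O(1)$ over the whole plane. These errors cost $O(\zeta/\epsilon)$ in total.

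Taking $\zeta$ small and applying Proposition 7 again bounds the mean of $\pi$ by $1/B_\star+O(\delta)$. Exact reproduction with gain $B$ would make this mean equal to $1/B$. For $B<B_\star$ and small $\delta$, that is impossible, so $K_{\rm axis}(B)>\zeta n^2$. Together with Section A.2, this proves Theorem 1(3). ∎
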